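\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A One-Identity Approach to the Regret of NegUCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NegUCB learns to negotiate by fitting a shared parameter and one hidden state per counterpart. Its regret bound was derived from two coupled confidence ellipsoids and a convergence property of alternating least squares. This paper gives a self-contained proof of about one page. A single normal equation shows that the hidden states absorb the error of the shared parameter, so neither has to be estimated accurately. When the alternating updates are iterated to their fixed point, we obtain the original bound with no convergence assumption. For the one-pass pseudocode, we obtain it under a weaker form of the convergence property used in the original proof. That property cannot simply be dropped: on a fixed noiseless instance, the one-pass regret can be of order at least $\tau^{3/5}$.
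\end{abstract}

\section{Introduction}

A negotiator who meets the same counterparts repeatedly must learn which bids they accept while still making profitable offers. \citet{negucb} model this task as a contextual combinatorial bandit and propose NegUCB. The algorithm predicts acceptance as a sum of two terms, one governed by a shared parameter $\Theta$ and the other by hidden states $U$. Their main result, Theorem~3.5, bounds the regret after $\tau$ steps by $O(\sqrt{\tau}\log\tau)$ for fixed effective dimensions.

Their proof controls the errors of $\Theta$ and $U$ separately, which raises two difficulties. \textbf{Coupled errors}: each parameter is fitted to residuals of the other, so each confidence bound needs the other one. The circle is broken by invoking geometric convergence of both estimates to the true parameters. \textbf{Lack of identifiability}: any change in $\Theta$ can be cancelled by a change in $U$ without affecting the data, so such convergence cannot hold in general.

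In this paper, we use the second difficulty to remove the first. Since $U$ can cancel any change in $\Theta$, fitting $U$ also cancels the error in $\Theta$, up to the effect of regularization. The prediction error is then controlled by the confidence width of $U$ alone.

\citet{negucb} describe two ways to compute the estimates. Their Lemma~3.3 iterates the two least-squares updates, and we call its fixed point the \textbf{iterated fit}. Their Algorithm~1 computes each residual once and never revises it, which we call the \textbf{one-pass fit}. Our argument covers both, but for the second it retains a convergence premise. We do not prove the theorem for the one-pass fit without a premise, because that statement is false.

This paper makes three contributions. First, we reduce the error analysis to one identity (Lemma~\ref{lem:identity}). Second, we derive the regret bound with its original numerical factors and confidence level (Theorem~\ref{thm:regret}). Third, we give a counterexample to the unconditional one-pass statement in \S\ref{sec:counter}. The proof of the bound does not use the counterexample.

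\section{Related Work}

\subsection{Negotiation}

The closest work is the analysis of \citet{negucb}, and we know of no other proof of their bound. Following FactorUCB \citep{factorucb}, it appeals to the local linear convergence of alternating least squares \citep{uschmajew}. That result concerns iterations on a fixed objective. It does not give convergence to the true parameters as data arrive, so we treat the latter as a premise of their proof. Table~\ref{tab:compare} compares the two arguments.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\smallskip
\begin{tabular}{lcccc}
\toprule
Proof & Parameter ellipsoids & Martingale bounds & Convergence of & Regularizers\\
\midrule
\citet{negucb} & 2 & 2 & $\Theta$ and $U$ & $\lambda_i\ge1$\\
Here, iterated fit & 0 & 1 & neither & $\lambda_i>0$\\
Here, one-pass fit & 0 & 1 & $\Theta$ & $\lambda_i>0$\\
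\bottomrule
\end{tabular}
\end{table}

\subsection{Multi-Armed Bandits}

Shared and individual parameters appear together in hybrid LinUCB \citep{linucb}. \citet{das} analyze that model in two ways: by stacking all parameters, and by merging the shared parameter into the individual ones. Stacking justifies a bonus built from the joint design matrix, which is not the bonus of NegUCB. We use merging, though only in the analysis. After merging, the update of $U$ is ridge regression toward a bias vector, whose confidence sets were studied by \citet{cella}.

Our other tools are also known, and we include their short proofs. The mixture martingale and the determinant argument are those of \citet{oful}. The representation of a least-squares solution as an average of solutions of square subsystems goes back to Jacobi; see \citet{bental}. \citet{banerjee} use it for misspecified bandits. What we add is the observation that these tools justify NegUCB's own bonus without a confidence set for $\Theta$.

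\section{Methodology}

Matrices carry the Frobenius inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, and are vectorized when a design matrix is formed from them or acts on them. We write $\|z\|_M^2=\ip{z}{Mz}$.

\subsection{Negotiation Formulation}

We use the model of \citet[\S3.1--3.2]{negucb}. There are $m$ counterparts with fixed contexts $x_1,\dots,x_m$, and a finite pool of items with context matrix $Y$. A bid $b$ is an indicator vector of items. A feature map $\phi$ sends contexts to row vectors in a Hilbert space. Only finitely many features occur, so we restrict to their span and work in finite dimension. Let $\Phi$ have rows $\phi(x_1),\dots,\phi(x_m)$, and let $\chi=\max_w\|\phi(x_w)\|$.

At step $t$, the negotiator sees a counterpart $w_t$, a set $B_t$ of valid bids and a benefit function $f_t$. All three may depend on the past. Put $\mu_t(b)=\phi(x_{w_t})^\T\phi(bY)$. Let $v_t(b)$ be the $m$-row matrix with $\phi(bY)$ in row $w_t$ and zeros elsewhere. The expected acceptance is
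\[
r_t(b)=\ip{\mu_t(b)}{\Theta_*}+\ip{v_t(b)}{U_*}.
\]
The negotiator proposes $b_t\in B_t$ and observes the label $\ell_t=r_t(b_t)+\epsilon_t$. Write $\mu_t=\mu_t(b_t)$ and $v_t=v_t(b_t)$, and let $b_t^*$ maximize $r_tf_t$ on $B_t$. Our proof rests on an immediate consequence of the definitions:
\begin{equation}\label{eq:merge}
\ip{\mu_t(b)}{\Theta}=\ip{v_t(b)}{\Phi\Theta}\qquad\text{for every }\Theta.
\end{equation}

\subsection{Negotiation UCB}

\subsubsection{Parameters}

Fix $\lambda_1,\lambda_2>0$, and set $\A_t=\lambda_1I+\sum_{s\le t}\mu_s\mu_s^\T$ and $\D_t=\lambda_2I+\sum_{s\le t}v_sv_s^\T$. Starting from $\Theta_0=0$ and $U_0=0$, both fits satisfy
\begin{equation}\label{eq:fit}
\A_t\Theta_t=\sum_{s\le t}\mu_s\bigl(\ell_s-\ip{v_s}{U_{s,t}}\bigr),
\qquad
\D_tU_t=\sum_{s\le t}v_s\bigl(\ell_s-\ip{\mu_s}{\Theta_{s,t}}\bigr).
\end{equation}
The one-pass fit takes $(\Theta_{s,t},U_{s,t})=(\Theta_s,U_{s-1})$. The two residuals are then the numbers $a_s$ and $d_s$ stored by Algorithm~1 of \citet{negucb}. The iterated fit takes $(\Theta_{s,t},U_{s,t})=(\Theta_t,U_t)$. Then \eqref{eq:fit} says that $(\Theta_t,U_t)$ minimizes the strictly convex quadratic
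\begin{equation}\label{eq:objective}
\sum_{s\le t}\bigl(\ip{\mu_s}{\Theta}+\ip{v_s}{U}-\ell_s\bigr)^2+\lambda_1\|\Theta\|^2+\lambda_2\|U\|^2 .
\end{equation}

\subsubsection{Bid Selection}

Define the prediction and the two widths by
\[
\bar r_t(b)=\ip{\mu_t(b)}{\Theta_{t-1}}+\ip{v_t(b)}{U_{t-1}},\quad
\sigma^\theta_t(b)=\|\mu_t(b)\|_{\A_{t-1}^{-1}},\quad
\sigma^u_t(b)=\|v_t(b)\|_{\D_{t-1}^{-1}}.
\]
These are the feature-space forms of NegUCB's kernel formulas. The first bid is arbitrary. For $t\ge2$,
\begin{equation}\label{eq:rule}
b_t\in\operatorname*{arg\,max}_{b\in B_t}\ \hat r_t(b)f_t(b),
\qquad \hat r_t=\bar r_t+\alpha_\theta\sigma_t^\theta+\alpha_u\sigma_t^u .
\end{equation}

\subsection{Theoretical Analysis of NegUCB}

Fix a horizon $\tau$ and $\delta\in(0,1)$. For effective dimensions $h_*,m_*\ge1$, put
\[
\Gamma_\theta=h_*\log\Bigl(1+\frac{\tau}{\lambda_1h_*}\Bigr),\qquad
\Gamma_u=m_*\log\Bigl(1+\frac{\tau}{\lambda_2m_*}\Bigr).
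\]

\begin{assumption}\label{ass}
For positive constants $\beta_\theta,\beta_u,\alpha_f$ and all $t\le\tau$:
\begin{enumerate}
\item[(i)] $\|\Theta_*\|\le\beta_\theta$, $\|U_*\|\le\beta_u$, $\|\mu_t\|\le1$, $\|v_t\|\le1$, and $|f_t|\le\alpha_f$ on $B_t$.
\item[(ii)] $0\le r_t\le1$ on $B_t$, and $\mathbb E[e^{z\epsilon_t}\mid\text{past},w_t,b_t]\le e^{z^2/2}$ for all real $z$.
\item[(iii)] $\log\det(\A_\tau/\lambda_1)\le\Gamma_\theta$ and $\log\det(\D_\tau/\lambda_2)\le\Gamma_u$.
\item[(iv)] Some bid in $B_t$ has nonnegative benefit.
\end{enumerate}
\end{assumption}

Part (i) lists the hypotheses of the original theorem. The other parts spell out its conventions. Part (ii) is its acceptance and noise model. Part (iii) is the only property of effective dimensions that its proof uses; by the AM--GM inequality, it holds whenever $h_*$ and $m_*$ bound the ranks of the two sample families. Part (iv) is implicit where that proof multiplies an inequality by $f_t(b_t^*)$.

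We take the explicit radii from Lemma~3.4 of \citet{negucb}, in which $p,q\in(0,1)$ are unspecified constants. We do not use the conclusion of that lemma.
\begin{equation}\label{eq:radii}
\alpha_\theta=\lambda_1\beta_\theta+\sqrt{\Gamma_\theta-\log\delta}+\frac{2\beta_u}{\sqrt{\lambda_1}\,q},
\qquad
\alpha_u=\lambda_2\beta_u+\sqrt{\Gamma_u-\log\delta}+\frac{2\beta_\theta}{\sqrt{\lambda_2}\,p}.
\end{equation}

Let $S_t=\sum_{s\le t}\epsilon_sv_s$. The number $\eta_{s,t}=\ip{\mu_s}{\Theta_t-\Theta_{s,t}}$ measures how far the $s$-th residual is out of date, and it is zero for the iterated fit. Set
\[
\Delta_t=\sqrt{\lambda_2}\,\bigl(\beta_u+\chi\|\Theta_t-\Theta_*\|\bigr)+\Bigl(\sum_{s\le t}\eta_{s,t}^2\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:identity}
Let $\Theta_t$ and $\Theta_{s,t}$ be arbitrary, and let $U_t$ satisfy the second equation in \eqref{eq:fit}. Then every bid $b$ satisfies
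\[
|\bar r_{t+1}(b)-r_{t+1}(b)|\le\bigl(\|S_t\|_{\D_t^{-1}}+\Delta_t\bigr)\,\sigma^u_{t+1}(b).
\]
\end{lemma}

The error of $\Theta_t$ enters in the Frobenius norm, which, unlike the $\A_t$-norm, does not grow with the data. For the iterated fit it therefore suffices that $\Theta_t$ stays bounded, and this is automatic.

\begin{theorem}\label{thm:regret}
Let Assumption~\ref{ass} hold, and consider either
\begin{enumerate}
\item[(a)] the iterated fit, with labels in $[0,1]$, such as accept/reject labels; or
\item[(b)] the one-pass fit, with $\|\Theta_t-\Theta_*\|\le\rho_t$ for a fixed nonincreasing square-summable sequence $(\rho_t)_{t\ge1}$.
\end{enumerate}
There are constants $p,q\in(0,1)$, independent of $\tau$, $\delta$ and the sequence $(w_t,B_t,f_t)$, such that rule \eqref{eq:rule} with radii \eqref{eq:radii} satisfies, with probability at least $1-\sqrt\delta$,
\begin{align*}
\sum_{t=1}^{\tau}\bigl[r_t(b_t^*)f_t(b_t^*)-r_t(b_t)f_t(b_t)\bigr]
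\le{}&2\alpha_\theta\alpha_f\sqrt{2h_*\tau\log\Bigl(1+\frac{\tau}{\lambda_1h_*}\Bigr)}\\
&+2\alpha_u\alpha_f\sqrt{2m_*\tau\log\Bigl(1+\frac{\tau}{\lambda_2m_*}\Bigr)}.
\end{align*}
\end{theorem}

This is the inequality of the original Theorem~3.5. The original proof uses the premise in (b) with $\rho_t=2\beta_\theta(1-p_0)^t$ for some $p_0\in(0,1)$, together with the analogous premise for $U_t$. Its constants $p,q$ are these convergence rates and so depend on the instance. Ours are chosen in \eqref{eq:pq} and need not equal them. In case (a), our $p$ depends on the features of the pool. Appendix~\ref{app:constants} removes the dependence on the items by a small change to the fit.

\section{Counterexample}\label{sec:counter}

We now show that the premise in case (b) cannot be omitted, even if $p$ and $q$ may depend on the pools, the features and the true parameters.

\begin{proposition}\label{prop:counter}
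For any $\lambda_1,\lambda_2>0$, there are a constant $c>0$ and a noiseless instance, with two counterparts, finitely many items and the linear kernel on $\mathbb R^3$, with the following property. For infinitely many $\tau$, some sequence $(w_t,B_t,f_t)_{t\le\tau}$ satisfies Assumption~\ref{ass} with $h_*=3$, $m_*=6$, $\alpha_f=1$, and gives the one-pass fit regret at least $c\tau^{3/5}$ for all $\alpha_\theta,\alpha_u\in[0,c\tau^{1/10}]$.
\end{proposition}

For fixed $p,q,\delta$, the radii \eqref{eq:radii} are $O(\sqrt{\log\tau})$ and the claimed bound is $O(\sqrt\tau\log\tau)$. The bound therefore fails on this instance for the one-pass fit. By Theorem~\ref{thm:regret}(a), it holds on the same instance for the iterated fit, so the failure comes from the unrevised residuals. Appendix~\ref{app:counter} gives the proof and a version with binary labels.

\section{Conclusion}

This paper derives the regret bound of NegUCB from the normal equation of the hidden states. Confidence ellipsoids for the two parameters are unnecessary. With up-to-date residuals, no convergence to the true parameters is needed either. With residuals computed only once, the bound holds under the premise of the original proof and can fail without it.

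\section*{Impact Statement}

This work analyzes an existing algorithm. Its practical consequence is that implementations relying on the regret guarantee should recompute past residuals.

\appendix

\section{Proofs}

Appendices~\ref{app:lemma} and~\ref{app:theorem} contain the whole proof of the regret bound.

\subsection{Proof of Lemma~\ref{lem:identity}}\label{app:lemma}

\begin{proof}
Put $G=\Phi(\Theta_t-\Theta_*)-U_*$ and $v=v_{t+1}(b)$. By \eqref{eq:merge}, the prediction error is $\ip{v}{U_t+G}$, and the $s$-th residual is $\ell_s-\ip{\mu_s}{\Theta_{s,t}}=\epsilon_s+\eta_{s,t}-\ip{v_s}{G}$. Adding $\D_tG$ to the second equation in \eqref{eq:fit} gives the identity
\begin{equation}\label{eq:identity}
\D_t(U_t+G)=S_t+\sum_{s\le t}\eta_{s,t}v_s+\lambda_2G.
\end{equation}
Let $z=\D_t^{-1}v$ and $\sigma=\sigma^u_{t+1}(b)$, so that
\[
\sigma^2=\|z\|_{\D_t}^2=\sum_{s\le t}\ip{z}{v_s}^2+\lambda_2\|z\|^2 .
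\]
Take the inner product of \eqref{eq:identity} with $z$. The left side becomes the prediction error. By Cauchy--Schwarz, the first two terms on the right have absolute value at most $\sigma\|S_t\|_{\D_t^{-1}}$ and $\sigma(\sum_s\eta_{s,t}^2)^{1/2}$. Since $\D_t$ acts on each row separately, $z$ is supported on row $w_{t+1}$. That row of $G$ has norm at most $\beta_u+\chi\|\Theta_t-\Theta_*\|$, and $\lambda_2\|z\|\le\sqrt{\lambda_2}\,\sigma$. This bounds the third term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:theorem}

\begin{proof}
\textbf{Step 1: the noise.} Let $\xi\sim\mathcal N(0,\lambda_2^{-1}I)$ be independent of the data. Completing the square gives
\[
L_t:=\mathbb E_\xi\exp\Bigl(\ip{\xi}{S_t}-\tfrac12\sum_{s\le t}\ip{\xi}{v_s}^2\Bigr)
=\det(\D_t/\lambda_2)^{-1/2}\exp\bigl(\tfrac12\|S_t\|^2_{\D_t^{-1}}\bigr).
\]
By (ii), the integrand is a positive supermartingale starting at $1$ for each $\xi$, and hence so is $L_t$. Ville's maximal inequality gives $\sup_tL_t\le\delta^{-1/2}$ with probability at least $1-\sqrt\delta$. We work on this event. By (iii), $\|S_t\|^2_{\D_t^{-1}}\le\Gamma_u-\log\delta$ for all $t\le\tau$.

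\medskip\noindent
\textbf{Step 2: $\Delta_t$ is at most a constant $C$.} In case (b), this follows from $\|\Theta_t-\Theta_*\|\le\rho_1$ and $|\eta_{s,t}|\le\rho_t+\rho_s\le2\rho_s$.

In case (a), $\eta_{s,t}=0$, so it suffices to bound $\Theta_t$. Write \eqref{eq:objective} as $\|Mz-y\|^2$ with $z=(\Theta,U)$. The rows of $M$ are the samples $(\mu_s,v_s)$ and the scaled coordinate vectors from the penalty. Thus $M$ has full column rank, and the entries of $y$ lie in $[0,1]$. Solve $M^\T Mz=M^\T y$ by Cramer's rule, and expand both determinants by the Cauchy--Binet formula. The result is
\[
(\Theta_t,U_t)=\frac{\sum_J(\det M_J)^2\,M_J^{-1}y_J}{\sum_J(\det M_J)^2},
\]
where $J$ ranges over the sets of rows forming an invertible square matrix $M_J$. The rows come from a finite list fixed by the pools, so only finitely many matrices $M_J$ are possible over all runs and all $t$. Hence the vectors $M_J^{-1}y_J$, and their averages, are uniformly bounded.

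\medskip\noindent
\textbf{Step 3: the regret.} Choose any $p,q\in(0,1)$ with
\begin{equation}\label{eq:pq}
\frac{2\beta_\theta}{\sqrt{\lambda_2}\,p}\ge\max(1,C),\qquad
\frac{2\beta_u}{\sqrt{\lambda_1}\,q}\ge2\sqrt{1+\lambda_1}.
\end{equation}
Let $2\le t\le\tau$. Lemma~\ref{lem:identity} and Steps 1--2 give $|\bar r_t-r_t|\le\alpha_u\sigma_t^u$, so
\[
0\le\hat r_t-r_t\le\alpha_\theta\sigma_t^\theta+2\alpha_u\sigma_t^u .
\]
By (ii) and (iv), we may choose $b_t^*$ with $f_t(b_t^*)\ge0$. Then $r_t(b_t^*)f_t(b_t^*)\le\hat r_t(b_t^*)f_t(b_t^*)\le\hat r_t(b_t)f_t(b_t)$. So the regret $R_t$ of step $t$ is at most $\alpha_f(\hat r_t-r_t)(b_t)$. Also $R_t\le2\alpha_f$, while $\alpha_\theta\ge2$ and $\alpha_u\ge1$. Therefore
\[
R_t\le\alpha_f\alpha_\theta\min\{1,\sigma_t^\theta(b_t)\}+2\alpha_f\alpha_u\min\{1,\sigma_t^u(b_t)\}.
\]
We have $\det\A_t=(1+\sigma_t^\theta(b_t)^2)\det\A_{t-1}$, and $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$. By Cauchy--Schwarz and (iii),
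\[
\sum_{t\le\tau}\min\{1,\sigma^\theta_t(b_t)\}\le\sqrt{2\tau\log\det(\A_\tau/\lambda_1)}\le\sqrt{2\tau\Gamma_\theta},
\]
and likewise for $\sigma^u_t$. Finally, $\Gamma_\theta\ge\log(1+1/\lambda_1)\ge1/(1+\lambda_1)$, so \eqref{eq:pq} gives $R_1\le2\alpha_f\le\alpha_f\alpha_\theta\sqrt{2\tau\Gamma_\theta}$. Adding up,
\[
\sum_{t=1}^\tau R_t\le2\alpha_f\alpha_\theta\sqrt{2\tau\Gamma_\theta}+2\alpha_f\alpha_u\sqrt{2\tau\Gamma_u}.\qedhere
\]
\end{proof}

\subsubsection{Analysis of the Constants}\label{app:constants}

Only Step 2 depends on how $\Theta_t$ is computed. Suppose that one stops the alternation after any number of sweeps, projects $\Theta_t$ onto the ball of radius $\beta_\theta$, and then updates $U_t$ once with $\Theta_{s,t}=\Theta_t$. Step 2 reduces to $C=\sqrt{\lambda_2}(\beta_u+2\chi\beta_\theta)$. For this variant, the bound holds under Assumption~\ref{ass} alone, and $p,q$ are explicit and independent of the item pool and the bid cardinality.

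\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We first force a sequence of bids along which the prediction error decays more slowly than the widths. We then offer a choice that this error decides wrongly. The passage to a differential equation follows a standard method for recursive estimators \citep{ljung}, and the cone argument in Step 3 is the classical one for asymptotically constant linear recurrences.

\begin{proof}
Let $\phi$ be the identity, and give two counterparts, named $+$ and $-$, the same unit context. Each valid bid is a single item, which we identify with its context $y$, written as a column. Dividing all item contexts by a constant amounts to rescaling $\lambda_1,\lambda_2$ and the parameters. Our argument works for all $\lambda_1,\lambda_2$, so we may ignore the constraint $\|y\|\le1$. Steps 1--3 use only the first two coordinates.

\medskip\noindent
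\textbf{Step 1: the error recursion.} We may identify $\mu_t$ with the item $y_t$. The matrix $\D_t$ has one block $\D_{t,w}$ for each counterpart. Let the column $g_w$ hold row $w$ of $\Phi(\Theta-\Theta_*)+U-U_*$, so that $y^\T g_w$ is the prediction error for item $y$ and counterpart $w$. Suppose $y$ is offered to $w$ at step $t$, and let $E=y^\T g_w$ just before. Subtracting consecutive instances of \eqref{eq:fit} shows that the one-pass fit
\begin{itemize}
\item subtracts $E\A_t^{-1}y$ from both $g_+$ and $g_-$, and
\item subtracts a further $E(1-y^\T\A_t^{-1}y)\D_{t,w}^{-1}y$ from $g_w$.
\end{itemize}
This is a rank-one perturbation of the identity acting on $g=(g_+,g_-)$. It multiplies $E$ by
\begin{equation}\label{eq:factor}
(1-y^\T\A_t^{-1}y)(1-y^\T\D_{t,w}^{-1}y)\in(0,1].
\end{equation}
This factor is also its determinant, so every update is invertible.

\medskip\noindent
\textbf{Step 2: a slowly decaying differential equation.} Let $T=100$. For a bounded $2T$-periodic function $\nu$, put
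\[
y_\pm(s)=(1,\pm\nu(s))^\T,\qquad
H_\pm(s)=\int_{-\infty}^se^{u-s}\,y_\pm(u)y_\pm(u)^\T\,du,
\]
and consider the periodic linear system
\begin{equation}\label{eq:ode}
g_w'=-H_w^{-1}y_wy_w^\T g_w-(H_++H_-)^{-1}\bigl(y_+y_+^\T g_++y_-y_-^\T g_-\bigr),\qquad w=\pm .
\end{equation}
Let $\Psi$ be its solution map from $s=0$ to $s=2T$.

First take $\nu=\zeta+\omega$, where $\zeta(s)$ is the distance from $s$ to $2T\mathbb Z$ and $\omega=\zeta'\in\{1,-1\}$. The matrix $H_\pm$ is the unique periodic solution of $H'=y_\pm y_\pm^\T-H$, so direct substitution gives
\[
H_\pm=\begin{pmatrix}1&\pm\zeta\\ \pm\zeta&1+\zeta^2\end{pmatrix},\qquad
H_\pm^{-1}y_\pm=\begin{pmatrix}1-\zeta\omega\\ \pm\omega\end{pmatrix},\qquad
(H_++H_-)^{-1}(y_++y_-)=\begin{pmatrix}1\\0\end{pmatrix}.
\]
For $g_\pm=(a-\zeta d,\pm d)^\T$, we have $y_\pm^\T g_\pm=a+\omega d$, and \eqref{eq:ode} becomes
\[
a'=-2a-\omega d,\qquad d'=-\omega a-d.
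\]
The matrix of this system is $-\frac32I+N_\omega$, where
\[
N_\omega=\begin{pmatrix}-1/2&-\omega\\-\omega&1/2\end{pmatrix},\qquad
N_\omega^2=\tfrac54I,\qquad \operatorname{tr}N_\omega=0,\qquad \operatorname{tr}(N_{-1}N_1)=-\tfrac32 .
\]
With $\kappa=\sqrt5\,T/2$, we have $e^{TN_\omega}=(\cosh\kappa)I+\frac2{\sqrt5}(\sinh\kappa)N_\omega$. The period map on $(a,d)$ therefore has trace
\[
e^{-3T}\bigl(2\cosh^2\kappa-\tfrac65\sinh^2\kappa\bigr)\ge\tfrac15e^{(\sqrt5-3)T}>2e^{-4T/5}.
\]
Hence $\Psi$ has spectral radius greater than $e^{-4T/5}$.

Now round the values of $\nu$ to a fine grid. As the mesh tends to zero, $H_\pm$ and the coefficients of \eqref{eq:ode} converge uniformly to the unrounded ones. For a small enough mesh, $H_\pm$ is thus uniformly positive definite and the spectral radius still exceeds $e^{-4T/5}$. From now on, $\nu$ is this nonconstant step function, and $H_\pm$ and $\Psi$ refer to it. The finitely many values of $y_\pm$ are our items. They span $\mathbb R^2$.

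\medskip\noindent
\textbf{Step 3: forced bids.} In the $k$-th pair of steps, let the only valid bid be $y_+(\log k)$ for counterpart $+$, and then $y_-(\log k)$ for counterpart $-$. The function $\nu(\log x)$ has $O(\log k)$ jumps on $[1,k]$. Comparing sums with integrals gives, during this pair,
\[
\D_{t,\pm}=kH_\pm(\log k)+O(\log k),\qquad
\A_t=k(H_++H_-)(\log k)+O(\log k).
\]
By Step 1, the pair acts on $g$ as an Euler step of length $1/k$ for \eqref{eq:ode} at $s=\log k$, up to a matrix of norm $O(k^{-2}\log k)$. The coefficients of \eqref{eq:ode} are bounded and piecewise Lipschitz. So the product $\Psi_j$ of the updates with $e^{2Tj}\le k<e^{2T(j+1)}$ converges to $\Psi$ as $j\to\infty$.

Choose $\varrho$ strictly between $e^{-4T/5}$ and the spectral radius of $\Psi$, and different from the modulus of every eigenvalue. Split $\mathbb R^4$ into the invariant subspaces for the eigenvalues of modulus above and below $\varrho$. Choose norms in which $\Psi$ stretches the first by more than $\varrho$ and the second by less than $\varrho$. Consider the cone of vectors whose first component is at least as long as the second. For all large $j$, the map $\Psi_j$ preserves this cone and stretches the first component of its vectors by at least $\varrho$. The earlier updates are invertible, so some initial error reaches a nonzero vector of the cone at such a $j$. For that initial error, $k^{2/5}\|g\|$ is unbounded, where $g$ is taken after $k$ pairs.

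The initial errors for which $k^{2/5}\|g\|$ stays bounded thus form a proper subspace. Take $\Theta_*=0$, so that the initial error is $-U_*$. Choose $U_*$ outside this subspace, with both rows so close to $(1/2,0)$ that all acceptances lie in $[1/4,3/4]$. Since the items span $\mathbb R^2$, there are infinitely many $k$ for which, after $k$ pairs, some item $y$ and counterpart $w$ have prediction error $E$ with $|E|\ge k^{-2/5}$.

\medskip\noindent
\textbf{Step 4: a wrong choice.} Add the item $y_0=(0,0,1)^\T$, and set the third column of $U_*$ to $1$, so that $y_0$ has acceptance $1$. The instance is now fixed. Offers of $y_0$ do not affect the predictions or widths of the other items, and conversely.

Take a large $k$ as in Step 3, and let $r$ be the acceptance of $y$ by $w$. After the $k$ pairs, force $k$ offers of $y_0$ to $w$. By \eqref{eq:factor}, the error for $y_0$ is from then on at most $\lambda_1/(\lambda_1+k)$ in absolute value. Then let $w$ be the counterpart for $k$ more steps, with valid set $\{y,y_0\}$. The horizon is $\tau=4k$.

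In these last steps all widths are $O(k^{-1/2})$. By \eqref{eq:factor}, each offer of $y$ multiplies its error by $1-O(1/k)$. So there is a constant $c_0>0$, independent of $k$, such that this error keeps the sign of $E$ and has absolute value at least $2c_0k^{-2/5}$ throughout. Assign the benefits
\[
f(y)=1,\qquad f(y_0)=r+c_0\operatorname{sign}(E)\,k^{-2/5},
\]
and give benefit $1$ to all forced bids. If $E>0$, then $y$ is worse than $y_0$ by $c_0k^{-2/5}$ but is predicted to be better. If $E<0$, the same holds with the roles exchanged. In both cases the predicted advantage of the worse bid is at least $c_0k^{-2/5}-O(1/k)$. For radii at most $c\tau^{1/10}$, the bonuses are $O(ck^{-2/5})$. If $c$ is small, rule \eqref{eq:rule} therefore selects the worse bid $k$ times, and the regret is $c_0k^{3/5}\ge c\tau^{3/5}$. The two sample families have ranks at most $3$ and $6$, which gives Assumption~\ref{ass}(iii).
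\end{proof}

\paragraph{Binary labels.}
Draw the labels instead as independent Bernoulli variables with the same means. The item $y_0$ remains noiseless. After the $k$ forced pairs, the error for $(y,w)$ is $E+X$, where $X$ is a fixed linear combination of independent centered labels. Their means lie in $[1/4,3/4]$, so $\mathbb EX^4\le3(\mathbb EX^2)^2$, and H\"older's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$. Since $X$ is centered, we also have $\mathbb E|X|\le2(\mathbb EX^2)^{1/2}\,\mathbb P(X\operatorname{sign}E\ge0)^{1/2}$. So $X\operatorname{sign}E\ge0$ with probability at least $1/12$.

After $i\le k$ further offers of $y$, the new noise in its error is a factor in $(0,1]$ times the $i$-th partial sum of independent centered terms of size $O(1/k)$. By Kolmogorov's inequality, this is at most $k^{-9/20}=o(k^{-2/5})$ for all $i$, with probability tending to $1$. The regret is therefore at least $c\tau^{3/5}$ with probability at least $1/12-o(1)$. This contradicts the unconditional one-pass bound whenever $\sqrt\delta<1/12$.

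\end{document}
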